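# A universal density estimator under the general i.i.d. assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the data is only known to be i.i.d. The conditional distribution of a test label can then be estimated with confidence if the test pattern has many copies in the training set, but not if patterns are never repeated. Nouretdinov, Vovk, Vyugin and Gammerman asked for a general result covering both cases, and this paper gives one. We construct a single confidence set that is valid for all distributions. At every distribution it is almost as small as the best valid set designed for that distribution, provided the latter does not know the names of individual patterns. The price is a factor in the sample size that depends on neither the distribution nor the sample size. The optimal size is the value of an explicit moment problem.

For a random population of $M$ patterns we find the limiting optimal length exactly, among all valid methods. It is determined by a Christoffel function and can change only at the sample sizes $M^{2/3},M^{4/5},M^{6/7},\dots$. In particular, the exponent of the sample size needed for density estimation can depend on the significance level.

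## 1 Introduction

A training set

$$\Pi=((x_1,y_1),\dots,(x_l,y_l))$$

and a test example $(x_{l+1},y_{l+1})$ are drawn independently from a distribution $P$ about which nothing is known. This is the *general i.i.d. assumption*. Having seen $\Pi$ and the pattern $x_{l+1}$, we want a small confidence set for the conditional distribution $P(\cdot\mid x_{l+1})$. Following Nouretdinov, Vovk, Vyugin and Gammerman [13], we call this *density estimation*.

The main result of [13] is that non-trivial density estimation is impossible for *diverse* data, in which all patterns are different (see also [17], Chapter 5). The problem is easy when the test pattern has been seen many times. Section 6 of [13] asks whether the impossibility survives repetitions among the training patterns, and asks for a general result containing both extremes.

The strongest later results known to us are the following. For binary labels and non-atomic patterns, Barber [3] found the exact limiting length $B(\delta)$ of the best confidence set at significance level $\delta$. Lee and Barber [11] considered distributions with about $M$ effective patterns and proved a lower bound of order $\min(1,M^{1/4}l^{-1/2})$. They attained it for nearly uniform distributions, using a list of the possible patterns and a good guess at the regression function. Such a list cannot be learned from the data when $l\ll M$.

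These results leave open what can be achieved at a general $P$, and whether one method achieves it at all $P$. We answer both questions.

- **Every distribution** (Theorem 3). One estimator, valid under the general i.i.d. assumption, matches at every $P$ the expected size of any valid *anonymous* estimator to within $\epsilon$, using a constant times as many examples. An anonymous estimator sees which of finitely many categories each pattern belongs to, and which patterns coincide. It may be designed with full knowledge of $P$. The best size is the value of a moment problem. No condition at all is imposed on $P$.

- **An exact formula** (Theorem 6). Let the patterns come from a population of $M$ random points with i.i.d. weights, and let
$$M^{2k/(2k+1)}\ll l\ll M^{(2k+2)/(2k+3)}.$$
Then the smallest expected length among *all* valid estimators tends to $B(\delta/\Lambda_k)$, where $\Lambda_k\in[0,1]$ is the value at zero of a Christoffel function of the weights. Thus repetitions have exactly the effect of dividing the significance level by $\Lambda_k$.

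Uniform weights, for instance, require $M^{2/3}$ examples for vanishing length. If the vector of pattern probabilities is drawn uniformly from the simplex, the requirement is $M^{10/11}$ examples at level 5% and $M^{26/27}$ at level 1%. The effective support size is of order $M$ in all these cases.

**Remark 1** *Several ingredients are borrowed. That frequency counts estimate moments of the unseen part of a distribution goes back to Good [8]. Optimization over the measures compatible with the counts appears in Harris [9] and Efron and Thisted [7], and Hankel matrices in Mao and Lindsay [12]. Related empirical Bayes intervals are constructed in [2, 10]. Lower bounds by moment matching are familiar from Valiant [16], who also uses Roos's inequality, and from Wu and Yang [18]. The exponent $2/3$ occurs in uniformity testing over an unknown domain [4]. Competing with methods that know the distribution up to renaming is the approach of [1, 6, 15]; for uniformity testing, [6] achieves this with a polylogarithmic factor. The main new device here is the random exchange of atoms in Appendix A, which treats patterns of all frequencies at once and loses only a constant factor.*

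## 2 Mathematical background

The pattern space $\mathbf X$ is a standard Borel space, and the label space $\mathbf Y$ has $d\ge2$ elements. Let $\Delta$ be the set of distributions on $\mathbf Y$, with the total variation metric. For a finite measure $P$ on $\mathbf X\times\mathbf Y$ we write $P_X$ for its marginal, $p(x)=P_X\{x\}$, and $\theta_P(x)=P(\cdot\mid x)\in\Delta$.

An *estimator* outputs a Borel set $C(\Pi,x_{l+1})\subseteq\Delta$, possibly using an independent random seed. Fix $\delta\in(0,1)$. The estimator is *valid* if

$$\Pr\{\theta_P(x_{l+1})\notin C(\Pi,x_{l+1})\}\le\delta\quad\text{for every distribution }P. \tag{1}$$

This is the notion used in [3, 11]. The intervals that [13] derives from statistical tests satisfy it.

We fix any notion of *size* with $0\le|S|\le\operatorname{diam}S$. Examples are the diameter itself and, for $d=2$, Lebesgue measure. Membership in our random sets, and their sizes, are assumed jointly measurable in all arguments.

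A *taxonomy* is a Borel map $\kappa:\mathbf X\to\{1,\dots,K\}$ whose level sets, the *categories*, are uncountable. One may think of the binned output of a learning algorithm trained on separate data. An estimator is *anonymous* if it uses $x_1,\dots,x_{l+1}$ only through their categories and the equalities among them. Our benchmark is

$$L_l(P)=\inf\{\mathbf E_P|C| : C\text{ is a valid anonymous estimator using }l\text{ examples}\}.$$

The infimum is taken separately for each $P$.

**Remark 2** *The benchmark also bounds arbitrary estimators when the exact positions of the patterns are unpredictable. Let $P$ be discrete. Move each atom of category $s$ independently to a point drawn from a non-atomic distribution $Q_s$ on that category, keeping its probability and its label distribution. Then every valid $C$ has expected size at least $L_l(P)$, on average over the moves.*

*To see this, let $C'$ replace each distinct pattern in its input by a fresh draw from the appropriate $Q_s$ and call $C$. It is anonymous, and its expected size at $P$ is the average in question. It satisfies (1) for discrete distributions, by averaging. For any other distribution, replace the non-atomic part by $i$ equal atoms sampled from it. As $i\to\infty$, the joint law of the data and $\theta(x_{l+1})$ converges in total variation, so (1) still holds.*

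A *Poisson sample* with intensity $\mu$ consists of a Poisson number, with mean $\mu_X(\mathbf X)$, of independent draws from the normalization of $\mu$. An estimator $C$ for $l$ examples extends to an estimator $\tilde C$ for samples of any size. It applies $C$ to $l$ randomly chosen examples in random order, and outputs $\Delta$ if there are fewer than $l$. If $C$ is valid and $\Pi$ has intensity $n\mu$, conditioning on the sample size gives

$$\mathbf E\int\mathbf 1\{\theta_\mu(x)\notin\tilde C(\Pi,x)\}\,\mu_X(dx)\le\delta\,\mu_X(\mathbf X). \tag{2}$$

A *cell* is a pair $c=(s,a)$, where $s$ is a category and $a=(a_y)_{y\in\mathbf Y}$ is a non-zero vector of non-negative integers. We write $j=j(c)=\sum_ya_y$, $a!=\prod_ya_y!$ and $\theta^a=\prod_y\theta_y^{a_y}$. The *fingerprint* $F=(F_c)$ of a sample records how many distinct patterns of category $s$ occur exactly $a_y$ times with label $y$ for every $y$. Note that

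$$\sum_cz^{j(c)}=K\big((1-z)^{-d}-1\big)\le2Kdz\qquad(0\le z\le1/(2d)). \tag{3}$$

Let $\operatorname{Poi}(g)$ be the law of independent Poisson variables with summable means $g_c$. Computing the Hellinger affinity gives

$$d_{TV}(\operatorname{Poi}(g),\operatorname{Poi}(g'))^2\le\sum_c\big(\sqrt{g_c}-\sqrt{g'_c}\big)^2. \tag{4}$$

Finally, suppose that individuals $u$ independently fall into cell $c$ with probability $\pi_{uc}$, or else into no cell. Put $R_c=\sum_u\pi_{uc}$. For finitely many individuals and cells, Roos ([14], Theorem 1) proved that the law of the cell counts is within $8.8\sum_cR_c^{-1}\sum_u\pi_{uc}^2$ of $\operatorname{Poi}(R)$ in total variation. Hence

$$d_{TV}(\text{counts},\operatorname{Poi}(R))\le8.8\sum_c\sup_u\pi_{uc}. \tag{5}$$

By truncation, (5) extends to the countable case when $\sum_cR_c<\infty$.

## 3 The universal estimator

The construction has parameters $0<\eta\le\delta/16$ and $n\ge4/\eta$. Put

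$$A=1+2Kd/\eta^3,\qquad m=An.$$

By (3),

$$\sum_c(A-1)^{-j(c)}\le\eta^3. \tag{6}$$

Let $\Omega=\{1,\dots,K\}\times[0,\infty)\times\Delta$, with points $(s,t,\theta)$. Call a measure $\omega$ on $\Omega$ *admissible* if $\int e^t\,d\omega\le1$. Writing $\omega_s$ for its restriction to category $s$, define its moments by

$$h_{(s,a)}(\omega)=\frac m{a!}\int t^{j-1}\theta^a\,d\omega_s\qquad(0^0=1).$$

Let $\omega_P$ be the image of $e^{-mp(x)}P_X(dx)$ under $x\mapsto(\kappa(x),mp(x),\theta_P(x))$. This admissible measure describes the test patterns missed by a Poisson sample with intensity $mP$. The expected fingerprint of that sample is $h(\omega_P)$, since an atom contributes $e^{-mp}(mp)^j\theta^a/a!$ and the non-atomic part contributes only to cells with $j=1$.

For non-negative arrays $F,F'$ put

$$\rho(F,F')^2=\sum_cA^{-j(c)}\big(\sqrt{F_c}-\sqrt{F'_c}\big)^2,\qquad\sigma_s(F)=\frac1m\sum_{a:\,j=1}F_{(s,a)}.$$

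Then $\rho$ satisfies the triangle inequality, and $\sigma_s(h(\omega))$ is the mass of $\omega_s$. For admissible $\omega$, the Cauchy–Schwarz inequality and $n\ge64$ give

$$\rho(F,h(\omega))\le2\eta\ \Longrightarrow\ \sum_s|\sigma_s(F)-\sigma_s(h(\omega))|\le\frac{4\eta}{\sqrt n}+\frac{4\eta^2}n\le\eta. \tag{7}$$

Our moment problem asks for random sets $D_1,\dots,D_K\subseteq\Delta$ that

$$\begin{aligned}&\text{minimize}&&\sum_s\sigma_s(F)\,\mathbf E|D_s|\\&\text{subject to}&&\int\Pr\{\theta\notin D_s\}\,d\omega\le\gamma\quad\text{for all admissible }\omega\text{ with }\rho(F,h(\omega))\le r.\end{aligned} \tag{8}$$

Denote its value by $V(F,r,\gamma)$, and put

$$V(P)=V(h(\omega_P),2\eta,\delta).$$

Replacing each $D_s$ by $\Delta$ with probability $1-\gamma/\gamma'$ shows that

$$V(h(\omega_P),r,\gamma)\le V(h(\omega_P),r,\gamma')+1-\gamma/\gamma'\qquad(0<\gamma\le\gamma'). \tag{9}$$

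The estimator $C^*$ uses $N\ge8dm/\eta^3$ examples and treats a test pattern $x$ as follows.

1. Take three disjoint batches whose sizes are independent Poisson variables with means $m$, $m$ and $m'=2dm/\eta^3$. If the examples run out, output $\Delta$.
2. If $x$ does not occur in the second batch, compute the fingerprint $F$ of the first batch. Output $D_{\kappa(x)}$, where $D$ is feasible for (8) with $r=\eta$, $\gamma=\delta-2\eta$, and optimal to within $\eta$.
3. If $x$ occurs in the second batch, let $i$ be its number of occurrences in the third. Output the closed ball of radius $\frac12\sqrt{d/(i\eta)}$ around the empirical distribution of these $i$ labels, or $\Delta$ if $i=0$.

There are only countably many fingerprints, so the choice in step 2 raises no question of measurability.

**Theorem 3** *Let $\epsilon\in(0,1)$ and $l\ge1$. Take $\eta=\epsilon\delta/16$, $n=2l+4/\eta$ and $N=\lceil8dm/\eta^3\rceil$, so that*

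$$N\le c_0Kd^2(\epsilon\delta)^{-7}\,l$$

*for an absolute constant $c_0$. Then $C^*$ is valid and anonymous, and every distribution $P$ satisfies*

$$L_N(P)\le\mathbf E_P|C^*|\le V(P)+\epsilon/2\le L_l(P)+\epsilon.$$

The theorem follows from the next proposition and from Proposition 5.

**Proposition 4** *The estimator $C^*$ is valid and anonymous, and $\mathbf E_P|C^*|\le V(P)+8\eta/\delta$ for every $P$.*

**Proof** Anonymity is clear. Since $N\ge2(2m+m')$, Chebyshev's inequality shows that the examples run out with probability at most $\eta$. This event causes no errors and adds at most $\eta$ to the expected size. We may therefore treat the batches as independent Poisson samples.

In step 3, the empirical distribution $\hat\theta$ satisfies $\mathbf E\|\hat\theta-\theta_P(x)\|_1^2\le d/i$. So this step errs with probability at most $\eta$. Its output has size at most $\sqrt{2d/((i+1)\eta)}$. Since $\mathbf E(i+1)^{-1}\le1/(m'p(x))$, the expected size given $x$ is at most $\eta/\sqrt{mp(x)}$. The step is used with probability at most $\min(1,mp(x))\le\sqrt{mp(x)}$, so it contributes at most $\eta$ to the expected size.

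Put $h=h(\omega_P)$. Each $F_c$ is a sum of independent indicators and a Poisson variable, so $\operatorname{Var}F_c\le h_c$. Hence $\mathbf E(\sqrt{F_c}-\sqrt{h_c})^2\le1$. By (6) and Markov's inequality, the event $\rho(F,h)\le\eta$ has probability at least $1-\eta$.

The second batch is independent of $F$. Given $F$, step 2 therefore contributes exactly

$$\int\Pr\{\theta\notin D_s\}\,d\omega_P\qquad\text{and}\qquad\sum_s\sigma_s(h)\,\mathbf E|D_s|$$

to the error probability and the expected size. When $\rho(F,h)\le\eta$, the first quantity is at most $\delta-2\eta$ by the constraint in (8). The total error probability is thus at most $\delta$.

On the same event, every solution feasible for $(h,2\eta,\delta-2\eta)$ is feasible for $(F,\eta,\delta-2\eta)$, by the triangle inequality. Using (7) twice and the $\eta$-optimality of $D$, we bound the second quantity by $V(h,2\eta,\delta-2\eta)+3\eta$. Adding all contributions and applying (9) gives

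$$\mathbf E_P|C^*|\le V(h,2\eta,\delta-2\eta)+6\eta\le V(P)+8\eta/\delta.\qquad\blacksquare$$

## 4 The general impossibility result

The next result says that, with a constant factor fewer examples, no valid anonymous estimator does noticeably better than the moment problem.

**Proposition 5** *If $n\ge2l$, then $L_l(P)\ge V(P)-7\eta/\delta$ for every $P$.*

**Proof sketch** Take any $\omega$ appearing in the constraint that defines $V(P)$. Delete the non-atomic part of $P$, and delete each atom $x$ independently with probability $e^{-(m-n)p(x)}$. Replace what was deleted by a random population built from $\omega$.

A frequent atom is unlikely to be deleted, and a rare atom is unlikely to be seen in $n$ examples. So every atom is unlikely to be both deleted and seen. This makes the deleted part of the fingerprint nearly Poisson and nearly independent of the rest, whatever $P$ is. The exchange is therefore almost invisible, and a valid estimator must allow for $\omega$ even when the data comes from $P$. The complete proof is in Appendix A.

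Both extreme cases of [13] can be read from (8).

- Always $V(P)\le\int e^{-mp(x)}P_X(dx)$. So density estimation is feasible when the test pattern is likely to have been seen often.
- If $P_X$ is non-atomic, $\omega_P$ is concentrated on $t=0$, where the moments are linear in $\theta$. Replacing $\theta$ by the vertex $y$ of $\Delta$ with probability $\theta_y$ does not change them. So any feasible solution must contain the vertex of the true label with probability at least $1-\delta$. This is the obstruction behind Theorem 7 of [13].

The bound can also be evaluated from the data. In the setting of Theorem 3, our proofs show that $V(F,\eta,\delta-2\eta)-\epsilon\le L_l(P)$ with probability at least $1-\eta$.

At most scales the factor in the sample size costs nothing. Let $R$ be that factor, rounded up. As $L_l(P)\in[0,1]$ is non-increasing in $l$, the difference $L_{R^{i-1}}(P)-L_{R^i}(P)$ exceeds $\epsilon$ for at most $1/\epsilon$ values of $i$. At all other sizes $R^i$, the estimator $C^*$ is within $2\epsilon$ of the benchmark for the *same* number of examples.

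## 5 Finite populations

We now compute the optimum exactly in a natural model, and drop the requirement of anonymity. Let $\mathbf X$ be a unit cube of any dimension and $\mathbf Y=\{0,1\}$. Identify $\Delta$ with $[0,1]$ and let size be Lebesgue measure. Fix

- a non-atomic distribution $Q$ on $\mathbf X$;
- a Borel function $f:\mathbf X\to[0,1]$;
- a random variable $W>0$ with mean 1 and all moments finite.

Draw $X_1,\dots,X_M\sim Q$ and copies $W_1,\dots,W_M$ of $W$, all independently. The distribution $P_M$ gives $X_i$ probability $W_i/(W_1+\dots+W_M)$, and $P_M(1\mid X_i)=f(X_i)$. We average the length over $P_M$. The model serves only to measure length: validity is still required for all distributions.

For $\varphi,\alpha\in[0,1]$, put $\bar\varphi=\min(\varphi,1-\varphi)$ and

$$\psi(\varphi,\alpha)=\begin{cases}1-\alpha/(2\bar\varphi)&\text{if }\alpha<\bar\varphi,\\ \bar\varphi/(2\alpha)&\text{if }\bar\varphi\le\alpha\le1/2,\\2(1-\alpha)\bar\varphi&\text{if }\alpha>1/2,\end{cases}$$

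with $0/0=0$. Barber's [3] optimal length for diverse data at level $\gamma$ is

$$B(\gamma)=\inf\left\{\int\psi(f(x),\alpha(x))\,Q(dx):\ \alpha:\mathbf X\to[0,1]\text{ Borel},\ \int\alpha\,dQ\le\gamma\right\}.$$

The function $B$ is convex, hence continuous on $(0,\infty)$. It vanishes for $\gamma\ge1$, and we put $B(\delta/0)=0$. For $f\equiv1/2$ we have $B(\gamma)=(1-\gamma)_+$.

Let $\nu(dw)=w\Pr\{W\in dw\}$ be the size-biased law of $W$. Its *Christoffel function* at zero is

$$\Lambda_k=\min\left\{\int q^2\,d\nu:\ q\text{ a polynomial},\ \deg q\le k,\ q(0)=1\right\}.$$

**Theorem 6** *Fix an integer $k\ge0$, and let $l,M\to\infty$ so that*

$$\frac{l^{2k+1}}{M^{2k}}\to\infty,\qquad\frac{l^{2k+3}}{M^{2k+2}}\to0. \tag{10}$$

*Then the infimum of the expected length under $P_M$, over all valid estimators using $l$ examples, tends to*

$$B(\delta/\Lambda_k).$$

*The limit is attained by $C^*$ with $N=l$ and dyadic cubes as categories, if $K$ and $1/\eta$ tend to infinity sufficiently slowly. When the first ratio in (10) grows at least as a positive power of $l$, any rate $O(\log l)$ is slow enough. Thus a single sequence of estimators attains the limit in all such cases, without knowing $Q$, $f$, $W$, $M$ or $k$.*

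**Proof sketch** Patterns seen $j$ times reveal the moment of $\nu$ of order $j-1$. Under (10), the moments up to order $2k$ can be estimated and those above $2k+1$ are invisible. The visible moments allow a mass of up to $\Lambda_k$ to sit on patterns of negligible weight. On that mass the conditional probabilities are as uncertain as for diverse data, while on the remaining mass the repetitions certify them. The whole error probability $\delta$ can therefore be spent on the fraction $\Lambda_k$. The complete proof is in Appendix B.

If $0<f<1$, the limit is zero exactly when $\Lambda_k\le\delta$. Throughout (10) the test pattern is new with probability tending to one. So, in this model, the theorem says exactly how far the impossibility result of [13] survives repetitions in the training set. Here are three examples.

*Equal weights.* For $W\equiv1$ we have $\Lambda_0=1$ and $\Lambda_1=0$. The optimal length falls from $B(\delta)$ to zero at $l\asymp M^{2/3}$, when patterns begin to occur three times. The many pairs present for $M^{1/2}\ll l\ll M^{2/3}$ give no gain in the limit.

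*Exponential weights.* The vector of pattern probabilities is then uniform on the simplex. In general, $1/\Lambda_k$ is the sum of the squared values at zero of the first $k+1$ orthonormal polynomials of $\nu$. Here these are Laguerre polynomials, and $1/\Lambda_k=(k+1)(k+2)/2$. For $f\equiv1/2$, $\delta=0.05$ and $l\asymp M^\beta$ we obtain:

| $\beta$ | $(0,\frac23)$ | $(\frac23,\frac45)$ | $(\frac45,\frac67)$ | $(\frac67,\frac89)$ | $(\frac89,\frac{10}{11})$ | $>\frac{10}{11}$ |
|---|---|---|---|---|---|---|
| optimal length | 0.95 | 0.85 | 0.70 | 0.50 | 0.25 | 0 |

For $\delta=0.01$ the last step is at $\beta=26/27$.

*Log-normal weights.* Let $\ln W$ be normal with variance 1. The number $\Lambda_k$ is a ratio of two Hankel determinants, which here reduce to Vandermonde determinants and give $\Lambda_k=\prod_{i=1}^k(1-e^{-i})>1/2$. For $f\equiv1/2$ the optimal length stays above $1-2\delta$ for every $\beta<1$.

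**Remark 7** *Theorem 6 shows that Theorem 3 would be false without a restriction on the competitor. Take $W\equiv1$, $f\equiv1/2$ and $M\asymp l^{7/4}$. For each realization of $P_M$, the estimator of [11] with that support built in has vanishing length. But any single valid estimator has average length at least $1-\delta-o(1)$, even with $o(l^{7/6})$ examples.*

## 6 Open problems

- We have not tried to optimize the factor in Theorem 3. What is its true dependence on $K$, $d$, $\epsilon$ and $\delta$, and how efficiently can (8) be solved?
- What is the limiting length at the critical sizes $l\asymp M^{2k/(2k+1)}$?
- Our results concern expected size, whereas Theorem 7 of [13] concerns individual data sets. Does (8) also describe the interval given by the universal randomness test on an individual data set?

## 7 Conclusion

We have located the boundary of density estimation under the general i.i.d. assumption in two senses.

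- At every distribution, the best size for anonymous estimators is the value of a moment problem, up to an additive $\epsilon$ and a constant factor in the sample size. One estimator attains it everywhere.
- For random finite populations, the limiting best length among all estimators is the one for diverse data at level $\delta/\Lambda_k$.

## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan. Competitive closeness testing. In *Proceedings of COLT*, 2011.

[2] T. B. Armstrong, M. Kolesár, and M. Plagborg-Møller. Robust empirical Bayes confidence intervals. *Econometrica*, 90, 2022.

[3] R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14:3487–3524, 2020.

[4] T. Batu and C. L. Canonne. Generalized uniformity testing. In *Proceedings of FOCS*, 2017.

[5] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press, New York, 1978.

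[6] G. Blanc, C. L. Canonne, and E. Waingarten. Instance-optimal uniformity testing and tracking. arXiv:2508.02637, 2025.

[7] B. Efron and R. Thisted. Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika*, 63:435–447, 1976.

[8] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

[9] B. Harris. Determining bounds on integrals with applications to cataloging problems. *Annals of Mathematical Statistics*, 30:521–548, 1959.

[10] N. Ignatiadis and S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association*, 117, 2022.

[11] Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2105.14075.

[12] C. X. Mao and B. G. Lindsay. Estimating the number of classes. *Annals of Statistics*, 35:917–930, 2007.

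[13] I. Nouretdinov, V. Vovk, M. Vyugin, and A. Gammerman. Pattern recognition and density estimation under the general i.i.d. assumption. Technical Report CLRC-TR-01-06, Royal Holloway, University of London, 2001.

[14] B. Roos. On the rate of multivariate Poisson convergence. *Journal of Multivariate Analysis*, 69:120–134, 1999. The bound used here is restated as (1.12) in arXiv:1509.04167.

[15] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In *Proceedings of STOC*, 2016.

[16] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40:1927–1968, 2011.

[17] V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World.* Springer, New York, 2005.

[18] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47:857–883, 2019.

## Appendix A. Proof of Proposition 5

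Fix $P$, and let $G$ be the fingerprint of a Poisson sample with intensity $nP$. Independently of the sample and of each other, *mark* the atoms $x$ of $P_X$ with probabilities $e^{-(m-n)p(x)}$. Mark the whole non-atomic part as well. Write $G=G^0+G^1$, where $G^0$ counts the unmarked patterns and $G^1$ the marked ones.

**Lemma 8** *Put $g_c=A^{-j(c)}h_c(\omega_P)$, and let $H\sim\operatorname{Poi}(g)$ be independent of $G^0$. The laws of $G$ and $G^0+H$ are within $\eta$ in total variation.*

**Proof** The non-atomic part contributes to $G^1$ an independent Poisson vector whose mean is its share of $g$. We can therefore ignore it and let $g$ denote the share of the atoms.

An atom $x$ of category $s$, with $p=p(x)$ and $\theta=\theta_P(x)$, is marked and falls into the cell $c=(s,a)$ with probability

$$g_{xc}=e^{-mp}(np)^j\theta^a/a!.$$

For cells of other categories put $g_{xc}=0$. Then $\sum_xg_{xc}=g_c$.

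Let $\mathcal U$ be the set of atoms that are marked or unobserved. The events $x\in\mathcal U$ are independent and have probabilities $b_x\ge e^{-np}$. Condition on $\mathcal U$ and on the cells of the atoms outside it; this determines $G^0$. The atoms of $\mathcal U$ then contribute to $G^1$ independently, with probabilities

$$\pi_{xc}=\frac{g_{xc}}{b_x}\le(A-1)^{-j}\cdot e^{-(m-n)p}\frac{((m-n)p)^j\theta^a}{a!}\le(A-1)^{-j}.$$

The last inequality holds because the factor after the dot is a Poisson probability.

By (5) and (6), the conditional law of $G^1$ is within $8.8\eta^3$ of $\operatorname{Poi}(R)$, where $R_c=\sum_{x\in\mathcal U}\pi_{xc}$. Moreover,

$$\mathbf ER_c=g_c,\qquad\operatorname{Var}R_c\le\sum_xb_x\pi_{xc}^2\le(A-1)^{-j}g_c.$$

Hence $\mathbf E\sum_c(\sqrt{R_c}-\sqrt{g_c})^2\le\eta^3$. By (4), the expected distance between $\operatorname{Poi}(R)$ and $\operatorname{Poi}(g)$ is at most $\eta^{3/2}$. Finally, $8.8\eta^3+\eta^{3/2}\le\eta$ because $\eta\le1/16$. $\blacksquare$

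Let $C$ be a valid anonymous estimator for $l$ examples. If $x$ does not occur in $\Pi$, the law of $\tilde C(\Pi,x)$ depends only on $s=\kappa(x)$ and the fingerprint $F$ of $\Pi$. Let $D_s^F$ be a random set with this law, and put $D_s=D_s^G$. We show that $(D_s)$ is a good solution of the moment problem.

**Lemma 9** $\sum_s\sigma_s(h(\omega_P))\,\mathbf E|D_s|\le\mathbf E_P|C|+2\eta$.

**Proof** Let $\Pi$ have intensity $nP$. It has fewer than $l$ examples with probability at most $4/n\le\eta$, so $\mathbf E|\tilde C|\le\mathbf E_P|C|+\eta$.

A fixed $x$ of category $s$ occurs in $\Pi$ with probability at most $np(x)$. Therefore $\mathbf E|\tilde C(\Pi,x)|\ge\mathbf E|D_s|-np(x)$. The left side is non-negative, so also

$$\mathbf E|\tilde C(\Pi,x)|\ge e^{-mp(x)}\big(\mathbf E|D_s|-np(x)\big)\ge e^{-mp(x)}\,\mathbf E|D_s|-1/A.$$

Integrate over $P_X$ and use $1/A\le\eta$. $\blacksquare$

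**Lemma 10** *If $\omega$ is admissible and $\rho(h(\omega),h(\omega_P))\le2\eta$, then*

$$\int\Pr\{\theta\notin D_s\}\,d\omega\le\delta+5\eta.$$

**Proof** Build a random measure $\mu$ on $\mathbf X\times\mathbf Y$ from three parts.

1. Take the restriction of $P$ to the unmarked atoms.
2. Take an independent Poisson process on $\Omega\cap\{t>0\}$ with the $\sigma$-finite intensity $(m/t)e^{t/A}\,d\omega$. For each of its points $(s,t,\theta)$, counted with multiplicity, add a new atom of category $s$ with mass $t/m$ and label distribution $\theta$.
3. Add a non-atomic measure whose image under $x\mapsto(\kappa(x),0,\theta_\mu(x))$ is the restriction of $\omega$ to $\{t=0\}$.

Parts 2 and 3 exist because every category is Borel isomorphic to $[0,1]\times\Delta$.

By convexity, $e^{t/A}\le1+e^t/A$. Together with (7), this gives

$$\mathbf E\mu_X(\mathbf X)=1-\int e^{-(m-n)p}\,dP_X+\int e^{t/A}\,d\omega\le1-\omega_P(\Omega)+\omega(\Omega)+\frac1A\le1+2\eta. \tag{11}$$

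Draw a Poisson sample with intensity $n\mu$, and let $G'$ be its fingerprint. A new atom is unobserved with probability $e^{-t/A}$. It falls into the cell $(s,a)$ with probability $e^{-t/A}(t/A)^j\theta^a/a!$. The marking theorem for Poisson processes now gives two facts.

- The fingerprint $G'$ is distributed as $G^0+H'$, where $H'$ is an independent Poisson vector with means $A^{-j(c)}h_c(\omega)$. Part 3 supplies the terms with $t=0$.
- The unobserved new atoms form a Poisson process with intensity $(m/t)\,d\omega$ on $\{t>0\}$, independent of $G'$.

By the first fact, (4) and Lemma 8, the laws of $G'$ and $G$ are within $3\eta$.

Average (2) over $\mu$. On the left keep only the unobserved new atoms and part 3, almost all of whose points are unobserved. Each new atom has mass $t/m$, so the second fact and (11) yield

$$\int\Pr\{\theta\notin D_s^{G'}\}\,d\omega\le\delta(1+2\eta).$$

Since $\omega(\Omega)\le1$, replacing $G'$ by $G$ changes the left side by at most $3\eta$. $\blacksquare$

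Lemmas 9 and 10 give $V(h(\omega_P),2\eta,\delta+5\eta)\le\mathbf E_P|C|+2\eta$. By (9), $V(P)\le\mathbf E_P|C|+7\eta/\delta$. Taking the infimum over $C$ proves Proposition 5.

## Appendix B. Proof of Theorem 6

We use Lemma 2 of [3]: if $u:[0,1]\to[0,1]$ is Borel and $\int u\,d\Gamma\le\alpha$ for every distribution $\Gamma$ on $[0,1]$ with mean $\varphi$, then

$$\int_0^1(1-u(\theta))\,d\theta\ge\psi(\varphi,\alpha). \tag{12}$$

For $0<\varphi<1$, equality holds for $u=\min(1,v)$, where $v$ is a non-negative affine function with $v(\varphi)=\alpha$. For $\varphi\le1/2$ one takes

$$v(\theta)=\alpha\theta/\varphi\quad(\alpha\le1/2),\qquad v(\theta)=2\alpha-1+(1-\alpha)\theta/\varphi\quad(\alpha>1/2), \tag{13}$$

and for $\varphi>1/2$ the mirror image. Note also that (10) implies $l/M\to0$.

**Lemma 11** *Let $0<\lambda<\Lambda_k$. There is a finitely supported distribution $\nu'$ on $[0,\infty)$ with $\nu'\{0\}=\lambda$ whose moments of orders $0,\dots,2k+1$ equal those of $\nu$.*

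**Proof** This is Gaussian quadrature for the functional $\mathcal L(q)=\int q\,d\nu-\lambda q(0)$. Since $\Lambda_k>0$, the measure $\nu$ is not concentrated on $k$ points of $(0,\infty)$. Let $q\ne0$ have degree at most $k$. Then $\mathcal L(wq^2)=\int wq^2\,d\nu>0$. Also $\mathcal L(q^2)>0$, because $\int q^2\,d\nu$ is positive and at least $\Lambda_kq(0)^2$.

Give the polynomials of degree at most $k$ the inner product $\langle q,q'\rangle=\mathcal L(qq')$. The identity $\langle Jq,q'\rangle=\mathcal L(wqq')$ defines a positive definite operator $J$, and $J^i1=w^i$ for $i\le k$. Consequently $\langle J^i1,1\rangle=\mathcal L(w^i)$ for $i\le2k+1$. The spectral measure of $J$ at the vector $1$ is supported on finitely many positive points. Adding an atom of mass $\lambda$ at zero gives $\nu'$. $\blacksquare$

**Proof of the lower bound.** We may assume $\Lambda_k>0$. Fix $\lambda\in(0,\Lambda_k)$, the corresponding $\nu'$, and a valid estimator $C$. All $o(1)$ terms below are uniform in $C$.

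Put $z=2l/M$. Let $\Pi$ be a sample in which $X_i$ occurs a Poisson number of times with mean $zW_i$, with labels drawn according to $f(X_i)$. Define

$$u_x(\theta)=\Pr\{\theta\notin\tilde C(\Pi,x)\},$$

where the probability includes the draw of the population.

The sample has at least $l$ examples with probability tending to one. Given the weights, the test pattern occurs in it with probability at most $z\sum_iW_i^2/\sum_iW_i$, which tends to zero in probability. Given the sample, the position of an unobserved member of the population has law $Q$. Hence

$$\mathbf E|C|=\int\!\!\int_0^1(1-u_x(\theta))\,d\theta\,Q(dx)+o(1). \tag{14}$$

Regard $\Pi$ as a point process of observed patterns with their label counts. The number of points is binomial with success probability at most $z$, and given this number the points are i.i.d. By (5), $\Pi$ is within $8.8z$ of a Poisson process. In that process the patterns seen $j$ times have intensity $b_j(\nu)Q(dx)$ and carry $j$ independent labels with mean $f(x)$, where

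$$b_j(\nu)=2l\int e^{-zw}\frac{(zw)^{j-1}}{j!}\,\nu(dw).$$

For $j\le2k+2$, Taylor's formula shows that the integrand is within $(zw)^{2k+2}$ of a polynomial of degree at most $2k+1$. The integrands with $j\ge2k+3$ sum to at most $(zw)^{2k+2}$. By Lemma 11 and (10),

$$\sum_j|b_j(\nu)-b_j(\nu')|\le(2k+3)\,2l\,z^{2k+2}\int w^{2k+2}\,d(\nu+\nu')\to0.$$

Coupling the common part of the intensities shows that $\Pi$ is within $o(1)$ in total variation of the Poisson process $\Pi'$ defined by the numbers $b_j(\nu')$.

Now let $x\mapsto\Gamma_x$ be any Borel family of distributions on $[0,1]$ with means $f(x)$, and let $\tau>0$. Build a random measure $\mu$ from two independent Poisson processes.

- Each point $(x,w)$ of a process with intensity $MQ(dx)\,w^{-1}\nu'(dw)$, $w>0$, gives an atom at $x$ with mass $w/M$ and conditional probability $f(x)$.
- Each point $(x,\theta)$ of a process with intensity $(\lambda/\tau)Q(dx)\Gamma_x(d\theta)$ gives an atom at $x$ with mass $\tau$ and conditional probability $\theta$.

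The atoms are almost surely distinct, and the expected total mass is 1.

A sample with intensity $2l\mu$ is again a Poisson process of patterns with label counts. Fix $l$ and let $\tau\to0$. The expected number of repeated atoms of the second kind tends to zero. Those seen once have intensity $2l\lambda e^{-2l\tau}Q(dx)$, with labels of mean $f(x)$. So the sample converges to $\Pi'$ in total variation.

The unobserved atoms of the second kind are independent of the sample, and their expected mass is $\lambda e^{-2l\tau}Q(dx)\Gamma_x(d\theta)$. Average (2) over $\mu$, keep only these atoms on the left, let $\tau\to0$, and replace $\Pi'$ by $\Pi$. This gives

$$\lambda\int\!\!\int u_x(\theta)\,\Gamma_x(d\theta)\,Q(dx)\le\delta+o(1), \tag{15}$$

uniformly in $\Gamma$, since $\Pi'$ does not depend on $\Gamma$.

Let $\alpha(x)$ be the supremum of $\int u_x\,d\Gamma$ over the distributions $\Gamma$ with mean $f(x)$. By measurable selection ([5], Propositions 7.47 and 7.50), $\alpha$ is universally measurable and has universally measurable near-maximizers. These can be made Borel by changes on $Q$-null sets. So (15) implies $\int\alpha\,dQ\le(\delta+o(1))/\lambda$. By (12), (14) and the continuity of $B$,

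$$\mathbf E|C|\ge B(\delta/\lambda)-o(1).$$

Letting $\lambda\uparrow\Lambda_k$ completes the proof. $\blacksquare$

**Proof of the upper bound.** Run $C^*$ with $N=l$, $m=l\eta^3/16$ and $n=m/A$, so that $n$ is of order $l\eta^6/K$. We only need $K$ and $1/\eta$ to tend to infinity slowly enough that

$$n\ge4/\eta\qquad\text{and}\qquad n^{2k+1}/M^{2k}\to\infty. \tag{16}$$

This holds eventually in both situations described in the theorem. By Proposition 4, it suffices to show that $\limsup\mathbf EV(P_M)\le B(\delta/\Lambda_k)$. We do so by exhibiting a feasible solution.

Fix $\zeta\in(0,1)$. There are non-negative affine functions $v_x$ on $[0,1]$, depending on $x$ only through a dyadic cube of a fixed level, such that

$$\Lambda_k\int v_x(f(x))\,Q(dx)<\delta,\qquad\int\!\!\int_0^1(1-v_x(\theta))_+\,d\theta\,Q(dx)\le B(\delta/\Lambda_k)+\zeta. \tag{17}$$

To obtain them, use the continuity of $B$ to choose a nearly optimal $\alpha$ with $\Lambda_k\int\alpha\,dQ<\delta$. Apply (13) where $0<f(x)<1$, and put $v_x(\theta)=|\theta-f(x)|/\zeta$ elsewhere. Then truncate $v_x(0)$ and $v_x(1)$ at a high level and approximate them in $L^1(Q)$ by non-negative dyadic step functions.

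Let $q$ attain $\Lambda_k$. For $\xi>0$ and a dyadic step function $f_0$, put

$$\Phi(x,w,\theta)=(1+\xi)\,q(w)^2\,v_x(\theta)+(1+1/\xi)\,(1-q(w))^2\,\frac{(\theta-f_0(x))^2}{\zeta^2}.$$

By (17), we can choose first $\xi$ small and then $f_0$ close to $f$ in $L^2(Q)$ so that

$$\int\!\!\int\Phi(x,w,f(x))\,\nu(dw)\,Q(dx)<\delta. \tag{18}$$

With $U$ uniform on $[0,1]$, define

$$D_x=\{\theta:v_x(\theta)<U\}\cup\{\theta:|\theta-f_0(x)|\le\zeta\}.$$

For large $l$, both $D_x$ and $\Phi$ depend on $x$ only through its category. Since $1\le(1+\xi)q^2+(1+1/\xi)(1-q)^2$, we have for every $w\ge0$

$$\Pr\{\theta\notin D_x\}=\min(1,v_x(\theta))\,\mathbf 1\{|\theta-f_0(x)|>\zeta\}\le\Phi(x,w,\theta). \tag{19}$$

Regard $\Phi$ as a function on $\Omega$ by putting $w=Mt/m$. The function $v_x$ is affine, and $(1-q)^2$ is divisible by $w^2$. So every monomial $w^i\theta^r$ in $\Phi$ has $i\le2k$ and $r\le i+1$. It follows that $\int\Phi\,d\omega$ is a fixed finite linear combination of integrals

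$$I(\omega)=\sum_{s\subseteq E}\int w^{j-1}\theta^{a_1}(1-\theta)^{a_0}\,d\omega_s=\frac{a!\,M^{j-1}}{m^j}\sum_{s\subseteq E}h_{(s,a)}(\omega),$$

where $E$ is a fixed dyadic cube and $1\le j=a_0+a_1\le2k+1$.

If $\rho(h(\omega),h(\omega_{P_M}))\le2\eta$, the triangle inequality in Euclidean space gives

$$\Big|\sqrt{I(\omega)}-\sqrt{I(\omega_{P_M})}\Big|\le2\eta\sqrt{a!\,M^{j-1}/n^j}. \tag{20}$$

The right side tends to zero by (16), since $n\le M$ for large $l$.

Write $p_i$ for the probability of $X_i$ under $P_M$. By the law of large numbers,

$$I(\omega_{P_M})=\sum_{i:\,X_i\in E}p_ie^{-mp_i}(Mp_i)^{j-1}f(X_i)^{a_1}(1-f(X_i))^{a_0}\ \to\ \int w^{j-1}\,d\nu\int_Ef^{a_1}(1-f)^{a_0}\,dQ$$

in probability. Here the factors $e^{-mp_i}$ change the sum by at most $(m/M)\sum_ip_i(Mp_i)^j$, which tends to zero in probability.

Combining this with (20), we see that $\int\Phi\,d\omega$ converges in probability to the left side of (18), uniformly over all $\omega$ in the constraint defining $V(P_M)$. By (18) and (19), the sets $D_x$ are feasible with probability tending to one.

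Their objective value is at most

$$\sum_ip_i\int_0^1(1-v_{X_i}(\theta))_+\,d\theta+2\zeta.$$

By (17), this converges in probability to a number no greater than $B(\delta/\Lambda_k)+3\zeta$. Since $V(P_M)\le1$ and $\zeta$ was arbitrary, the theorem follows. $\blacksquare$
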